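# Infeasibility Detection at a Linear Rate in a Safeguarded Variable-Metric ADMM for Symmetric Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating direction method of multipliers (ADMM) is known to certify strong infeasibility of a conic program in the limit. We bound the number of iterations needed for detection in a variant of the method. Its penalty follows the ratio of running sums of multipliers and slacks, and a safeguard halves the iterate whenever a scalar test fails. We consider convex quadratic objectives over a symmetric cone of rank $r$, which covers quadratic, second-order cone, and semidefinite programs. In exact arithmetic, the method returns an $\varepsilon$-solution or an $\varepsilon$-certificate of primal or dual infeasibility within $O(r\log(\Delta/\varepsilon))$ iterations, where $\Delta$ bounds $r$ and the norms of the data. No feasibility or regularity assumption is needed, and no condition number appears. A scalar computed from the iterates stays bounded if a primal-dual solution exists and grows geometrically otherwise. When the objective is set to zero, every infeasible instance is certified at a linear rate, including the weakly infeasible ones. This rate depends only on $r$ and on a singularity degree.

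## 1 Introduction

The alternating direction method of multipliers (ADMM) solves a conic program by alternating between a linear system and a projection onto the cone. It underlies widely used solvers for quadratic programs (QPs), second-order cone programs (SOCPs), and semidefinite programs (SDPs) [OCPB16, SBG+20]. Such a solver must also recognize problems that have no solution. In a real-time controller or a branch-and-bound tree, it should do so in a predictable number of iterations.

The authors in [BGSB19] showed that the successive differences of the ADMM iterates converge, and that a nonzero limit certifies primal or dual infeasibility. Their result, extended in [BL21], applies to the problem as given, without the self-dual embedding of [OCPB16]. It leaves two questions open. The first is how long one must wait for a certificate. The second is what can be done for weakly infeasible problems, for which the limit can be zero [BGSB19, §6.3].

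Both questions have been partly answered for a fixed metric. The authors in [LRY19] recognize weak infeasibility from iterates that diverge with vanishing steps, and point out that this divergence can be very slow. Rates for detecting strong infeasibility are derived in [ADLL24, PR23], but they are sublinear or depend on the problem data. Even for solvable problems, the linear rates in [GB17, DLY26] depend on the conditioning of the instance. The first-order method of [CHTV23] for linear programs has a running time that is polynomial in a condition measure of the constraint matrix.

Practical solvers respond to poor conditioning by changing the metric. The method of [VGL25] raises the penalties of active constraints and lowers the others, and its convergence proof is left open there. Asymptotic convergence with time-varying diagonal parameters is studied in [LGF26], and non-Euclidean metrics for SDPs in [RVD24]. Another approach replaces the projection by the proximal operator of a barrier [LMYZ21]. The authors in [PG26] show that this modified step reproduces the primal Newton correction when the metric matches the curvature of the barrier.

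In this paper we keep the projection and the original problem. We form weighted sums of the slacks and multipliers produced by ADMM, and take the penalty to be approximately their ratio. We also add a safeguard that can halve the current iterate. For a convex quadratic objective and a symmetric cone of rank $r$, we prove the following in exact arithmetic.

- Every instance yields an $\varepsilon$-solution or an $\varepsilon$-certificate of infeasibility, as defined in Section 3, within $O(r\log(\Delta/\varepsilon))$ iterations. Here $\Delta$ bounds $r$ and the norms of the data (Theorem 5.4). For a dense QP, the cost of the penalty updates is within the bound for the ordinary ADMM steps.
- A computable scalar is bounded if and only if the problem has a primal-dual solution. Otherwise it grows geometrically (Theorem 5.2).
- With a zero objective, the method distinguishes feasibility, weak infeasibility, and strong infeasibility in the limit. In both infeasible cases it produces approximate certificates whose error decreases linearly (Theorem 5.3).

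The estimate behind these results holds for every closed convex objective whose subproblems are solvable. For instance, $O(r\log(r/\varepsilon))$ weighted projections suffice to test, to accuracy $\varepsilon$, whether an arbitrary closed convex set meets the cone (Theorem 5.5). We are not aware of earlier bounds of this kind for infeasibility detection in a projection-based ADMM.

Several tools come from interior-point theory. The ratio of two points of the cone is the scaling of [NT97]. Logarithmic potentials and delayed updates of a scaling go back to [Kar84]. Our scalars $\tau$ and $\kappa$, and their use in excluding small solutions, are modeled on [KMM93, YTM94, NTY99, LSZ00]. Alternating simple steps with rescalings is the principle of [Chu15, PS17]. The new observation is that the ADMM step itself increases the potential of the running sums on average, although it contains no centering term. Our iteration bound is a factor $\sqrt r$ larger than that of self-dual interior-point methods.

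Section 2 fixes notation, Section 3 describes the problem, and Section 4 presents the algorithm. Section 5 contains the analysis, Section 6 gives two examples, and Section 7 concludes.

## 2 Notation

The background for this section can be found in [FK94]. Let $\mathbf E$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$, and induced norm $\|\cdot\|$. Its cone of squares $\mathcal K$ is a *symmetric cone*, and is self-dual. We call the simple components of $\mathbf E$ its *blocks*.

We write $u\preceq v$ if $v-u\in\mathcal K$, and $u\succ0$ if $u$ lies in the interior of $\mathcal K$. The trace and determinant of $u$ are the sum and product of its $r$ eigenvalues. For $u\in\mathcal K$ we have $\|u\|\le\operatorname{tr}u\le\sqrt r\|u\|$.

A *scaling* is the quadratic representation $Q_p$ of a point $p\succ0$. For $\mathcal K=\mathbf R^m_+$ we have $r=m$, the blocks are the coordinates, and the scalings are the positive diagonal matrices. For the cone of positive semidefinite $r\times r$ matrices, they are the maps $u\mapsto pup$. A second-order cone has rank two.

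**Fact 2.1** ([FK94, NT97]). Let $R=Q_p$ be a scaling and let $u,v\succ0$.

(i) $R$ is self-adjoint and positive definite, $R\mathcal K=\mathcal K$, and $R^{-1}$ and $R^{1/2}$ are scalings.

(ii) $(Ru)^{-1}=R^{-1}u^{-1}$ and $\det(Ru)=(\det p)^2\det u$.

(iii) If $u\preceq v$, then $v^{-1}\preceq u^{-1}$.

(iv) The scaling defined by the point $Q_{u^{-1/2}}(Q_{u^{1/2}}v)^{1/2}$ maps $u$ to $v$.

For a scaling $R$ we define

$$\|s\|_R^2:=\langle s,Rs\rangle,\qquad \|(s,y)\|_R^2:=\langle s,Rs\rangle+\langle y,R^{-1}y\rangle .$$

A pair $(s,y)$ is *complementary* if $s,y\in\mathcal K$ and $\langle s,y\rangle=0$. The adjoint of a linear map $A$ is denoted by $A^T$.

## 3 Problem Description

We consider the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& Ax+s=b,\quad s\in\mathcal K,\end{array}\tag{1}$$

where $f$ is closed, proper, and convex on $\mathbf R^n$, $A\colon\mathbf R^n\to\mathbf E$ is linear, and $b\in\mathbf E$. Our main interest is in the following case, which we assume for the rest of this section.

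**Assumption 3.1.** The objective is $f(x)=\frac12x^TPx+q^Tx$ with $P$ positive semidefinite, and $\ker P\cap\ker A=\{0\}$.

The kernel condition is only a normalization. If $q$ has a nonzero component in $\ker P\cap\ker A$, then the negative of that component certifies dual infeasibility. Otherwise we can restrict $x$ to the orthogonal complement. Equalities and boxes can be written as pairs of inequalities, since we never require a strictly feasible point.

### 3.1 Optimality Conditions

A triple $(x,s,y)$ is a *primal-dual solution* if

$$Ax+s=b,\qquad -A^Ty\in\partial f(x),\qquad (s,y)\text{ is complementary}.\tag{2}$$

A pair $(x,y)$ is *dual feasible* if $Px+q+A^Ty=0$ and $y\in\mathcal K$. We define

$$\operatorname{gap}(x,y):=x^TPx+q^Tx+\langle b,y\rangle,\qquad \operatorname{size}(x,s,y):=\operatorname{tr}s+\operatorname{tr}y+x^TPx .$$

The gap vanishes at a primal-dual solution. An *$\varepsilon$-solution* is a triple with $s,y\in\mathcal K$ and

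$$\|Ax+s-b\|\le\varepsilon,\qquad\|Px+q+A^Ty\|\le\varepsilon,\qquad\operatorname{gap}(x,y)\le\varepsilon .\tag{3}$$

The last condition is one-sided, since a slightly infeasible point may have an objective value below the optimum.

### 3.2 Infeasibility Certificates

An *$\varepsilon$-certificate of primal infeasibility* is a point $y\in\mathcal K$ with

$$\langle b,y\rangle<0,\qquad\|A^Ty\|\le\varepsilon|\langle b,y\rangle| .\tag{4}$$

An *$\varepsilon$-certificate of dual infeasibility* is a pair $(x,s)$ with $s\in\mathcal K$ and

$$q^Tx<0,\qquad\max\{\|Px\|,\|Ax+s\|\}\le\varepsilon|q^Tx| .\tag{5}$$

For $\varepsilon=0$ these are the certificates of [BGSB19, Prop. 3.1]. For $\varepsilon>0$ they have the following standard meaning.

**Proposition 3.1.**

(i) If (3) holds, then $f(x)\le f(x')+\varepsilon(1+\|x'\|)$ for every feasible $x'$.

(ii) If (4) holds, then every feasible $x'$ has $\|x'\|\ge1/\varepsilon$.

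(iii) If (5) holds, then every dual feasible $(x',y')$ has $\|x'\|+\|y'\|\ge1/\varepsilon$.

*Proof.* (i): Convexity and $\langle y,Ax'\rangle\le\langle b,y\rangle$ give

$$f(x')\ge f(x)+(Px+q)^T(x'-x)\ge f(x)-\operatorname{gap}(x,y)-\varepsilon\|x'\| .$$

(ii): We have $0\le\langle y,b-Ax'\rangle\le|\langle b,y\rangle|(\varepsilon\|x'\|-1)$.

(iii): We have $|q^Tx|=x'^TPx+\langle y',Ax+s\rangle-\langle y',s\rangle\le\varepsilon|q^Tx|(\|x'\|+\|y'\|)$. □

Define

$$\delta_{\rm p}:=\inf_{x,\;s\in\mathcal K}\|Ax+s-b\|,\qquad\delta_{\rm d}:=\inf_{x,\;y\in\mathcal K}\|Px+q+A^Ty\| .$$

The primal problem is *strongly infeasible* if $\delta_{\rm p}>0$, and *weakly infeasible* if it is infeasible and $\delta_{\rm p}=0$. The same terms apply to the dual, with $\delta_{\rm d}$ in place of $\delta_{\rm p}$.

## 4 ADMM with a Variable Penalty

From here through Theorem 5.1, $f$ may be any closed, proper, and convex function for which the minimum in (6a) is always attained. Attainment holds under Assumption 3.1.

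Given a complementary pair $(s,y)$ and a scaling $R$, one ADMM step with penalty $R$ is

$$\tilde x\in\operatorname*{argmin}_x\ f(x)+\langle y,Ax\rangle+\tfrac12\|Ax+s-b\|_R^2\tag{6a}$$

$$\tilde s=b-A\tilde x,\qquad\tilde y=y+R(s-\tilde s)\tag{6b}$$

$$s'=\operatorname*{argmin}_{z\in\mathcal K}\|z-\tilde s+R^{-1}y\|_R,\qquad y'=y+R(s'-\tilde s).\tag{6c}$$

For $R=\rho\operatorname{Id}$, this is the iteration of [BGSB19] without relaxation and without the proximal term in $x$. Since $R^{1/2}\mathcal K=\mathcal K$, step (6c) requires a single Euclidean projection:

$$s'=R^{-1/2}\Pi_{\mathcal K}(R^{1/2}\tilde s-R^{-1/2}y).$$

By the Moreau decomposition, $(s',y')$ is again complementary.

Algorithm 1 accumulates the points $(\tilde x,\tilde s,\tilde y)$ in weighted sums $(X,S,Y)$, and keeps the penalty in the band

$$\chi^{-1}Y\preceq RS\preceq\chi Y .\tag{7}$$

For a QP this says that the $i$-th penalty is close to $Y_i/S_i$. Throughout the paper,

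$$c:=1/40,\qquad\chi:=21/20,\qquad\eta:=1-\chi c .$$

---

**Algorithm 1** Safeguarded variable-metric ADMM for problem (1).

1. **given** $M\ge\max\{3,r\}$, with default value $\max\{3,r\}$
2. $(s,y)\leftarrow(0,0)$, $\ R\leftarrow\operatorname{Id}$, $\ (X,S,Y,\tau,\kappa)\leftarrow(0,e,e,1,M)$
3. **repeat**
4. $\quad$ compute $(\tilde x,\tilde s,\tilde y,s',y')$ from (6)
5. $\quad$ **if** $(s',y')=(0,0)$, **return** the solution $(\tilde x,\tilde s,\tilde y)$
6. $\quad w\leftarrow c\,/\,(\langle S^{-1},s'\rangle+\langle Y^{-1},y'\rangle)$
7. $\quad(X^+,S^+,Y^+,\tau^+,\kappa^+)\leftarrow(X,S,Y,\tau,\kappa)+w\,(\tilde x,\tilde s,\tilde y,1,-\langle\tilde s,\tilde y\rangle)$
8. $\quad$ **if** $\langle S^+,Y^+\rangle\le M\tau^+\kappa^+$, *accept* the step:
9. $\qquad(s,y)\leftarrow(s',y')$, $\ (X,S,Y,\tau,\kappa)\leftarrow(X^+,S^+,Y^+,\tau^+,\kappa^+)$
10. $\qquad$ in each block where (7) fails, reset $R$ so that $RS=Y$ in that block
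11. $\quad$ **else** *reject* the step: $(s,y)\leftarrow(s,y)/2$
12. **until** a termination criterion holds

---

The parameter $M$ enters the iteration bounds only through its logarithm, so the test in line 8 can be made very permissive. All iteration counts below include the rejected steps.

### 4.1 Properties of a Single Step

Rearranging (6b) and (6c) gives

$$\tilde s=s'+R^{-1}(y-y'),\qquad\tilde y=y'+R(s-s').\tag{8}$$

If $(s',y')=(0,0)$, then $(\tilde s,\tilde y)=(R^{-1}y,Rs)$ is complementary. The optimality condition of (6a) is $-A^T\tilde y\in\partial f(\tilde x)$, so line 5 does return a solution of (2). From now on we consider only iterations at which this has not happened.

The pair $(\tilde s,\tilde y)$ belongs to the set

$$\mathcal M:=\{(b-Ax,y)\colon -A^Ty\in\partial f(x)\}.$$

Monotonicity of $\partial f$ implies that $\langle s_1-s_2,y_1-y_2\rangle\ge0$ for any two elements of $\mathcal M$. Define

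$$D(R):=\inf\{\|(s,y)\|_R\colon(s,y)\in\mathcal M\}.$$

**Lemma 4.1.** Step (6) satisfies:

(i) $\|(\tilde s,\tilde y)\|_R^2+2\langle\tilde s,\tilde y\rangle=\|(s,y)\|_R^2$.

(ii) $\|(s',y')\|_R\le\|(s,y)\|_R+D(R)$.

(iii) If $(s,y)=(0,0)$, then $\|(s',y')\|_R\ge D(R)/\sqrt2$.

*Proof.* The map $(s,y)\mapsto(R^{1/2}s,R^{-1/2}y)$ preserves complementarity and monotonicity, so we may take $R=\operatorname{Id}$. A complementary pair then has $\|s\pm y\|=\|(s,y)\|$, and (8) becomes

$$\tilde s+\tilde y=s+y,\qquad 2(s'-y')=(s-y)+(\tilde s-\tilde y).\tag{9}$$

(i): Take squared norms in the first identity.

(ii): For $(\hat s,\hat y)\in\mathcal M$, monotonicity gives

$$\|(\tilde s-\tilde y)-(\hat s-\hat y)\|\le\|(\tilde s+\tilde y)-(\hat s+\hat y)\| .$$

Hence

$$\|\tilde s-\tilde y\|\le\|s+y\|+\|\hat s+\hat y\|+\|\hat s-\hat y\|\le\|(s,y)\|+2\|(\hat s,\hat y)\| .$$

Substitute this in the second identity of (9) and take the infimum over $\mathcal M$.

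(iii): Here $\tilde s=-\tilde y=s'-y'$, so $D(R)^2\le\|(\tilde s,\tilde y)\|^2=2\|(s',y')\|^2$. □

If $D(\operatorname{Id})=0$, then part (ii) shows that the algorithm stops at its first step. We may therefore assume that $D(R)>0$ for every scaling $R$.

## 5 Behavior of the Iterates

The analysis rests on two propositions. The first describes how an accepted step changes the sums and the metric. The second shows that only a large iterate can be rejected. Together they imply that $\tau\kappa$ grows geometrically, from which we extract solutions and certificates in Section 5.1.

At the start of every iteration, $(s,y)$ is complementary, (7) holds, and

$$S,Y\succ0,\qquad\langle S,Y\rangle\le M\tau\kappa .\tag{10}$$

Positivity of $S$ and $Y$ follows by induction from part (i) of the next result, and the other properties hold by construction. In particular, $\kappa>0$.

**Proposition 5.1.** Consider an accepted step, and let $R^+$ be the penalty after line 10. Define

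$$\xi:=w(\langle S^{-1},s\rangle+\langle Y^{-1},y\rangle),\qquad\zeta:=1+c+\chi\xi,\qquad\mu:=\chi^2\zeta/\eta .$$

Then:

(i) $\eta S\preceq S^+\preceq\zeta S$ and $\eta Y\preceq Y^+\preceq\zeta Y$.

(ii) $\det S^+\det Y^+\ge\eta\,(1+c+\xi/\chi)\det S\det Y$.

(iii) The norms $\|\cdot\|_R$ and $\|\cdot\|_{R^+}$ on pairs differ by a factor of at most $\sqrt\mu$. The same holds for $D(R)$ and $D(R^+)$.

*Proof.* Write $c=c_s+c_y$ and $\xi=\xi_s+\xi_y$, where

$$c_s=w\langle S^{-1},s'\rangle,\quad c_y=w\langle Y^{-1},y'\rangle,\quad\xi_s=w\langle S^{-1},s\rangle,\quad\xi_y=w\langle Y^{-1},y\rangle .$$

By (7) and Fact 2.1, $R^{-1}S^{-1}$ lies between $\chi^{-1}Y^{-1}$ and $\chi Y^{-1}$. By (8), we have $S^+=S+h-h'$, where $h=w(s'+R^{-1}y)$ and $h'=wR^{-1}y'$ belong to $\mathcal K$. It follows that

$$c_s+\xi_y/\chi\le\langle S^{-1},h\rangle\le c_s+\chi\xi_y,\qquad\langle S^{-1},h'\rangle\le\chi c_y .$$

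The same estimates hold for $Y^+$ with the subscripts $s$ and $y$ exchanged.

(i): Apply Lemma A.1 to these estimates.

(ii): By Lemma A.1, the product of the determinants is multiplied by at least

$$(1-\chi c_y)(1-\chi c_s)(1+c_s+\xi_y/\chi)(1+c_y+\xi_s/\chi)\ge\eta\,(1+c+\xi/\chi).$$

(iii): Using part (i), and (7) before and after the step, we obtain

$$R^+S\preceq\eta^{-1}R^+S^+\preceq\eta^{-1}\chi Y^+\preceq\eta^{-1}\chi\zeta Y\preceq\mu RS,$$

$$RS^+\preceq\zeta RS\preceq\chi\zeta Y\preceq\eta^{-1}\chi\zeta Y^+\preceq\mu R^+S^+ .$$

By Lemma A.3, the quadratic forms of $R$ and $R^+$ differ by a factor of at most $\mu$. The same is then true of their inverses. □

**Proposition 5.2.** If $\|(s,y)\|_R\le\frac23D(R)$, then the step is accepted.

*Proof.* Let $g:=-\langle\tilde s,\tilde y\rangle$. Since $\|(\tilde s,\tilde y)\|_R\ge D(R)$, Lemma 4.1(i) gives $2g\ge\frac59\|(\tilde s,\tilde y)\|_R^2$. Thus $g>0$ and $\|(\tilde s,\tilde y)\|_R\le2\sqrt g$. From (7), (10), and $2\chi\le M$, we have

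$$\|(S,Y)\|_R^2\le2\chi\langle S,Y\rangle\le M^2\tau\kappa .$$

The Cauchy-Schwarz inequality now yields

$$\begin{aligned}\langle S^+,Y^+\rangle&=\langle S,Y\rangle+w(\langle\tilde s,Y\rangle+\langle S,\tilde y\rangle)-w^2g\\&\le M\tau\kappa+2Mw\sqrt{\tau\kappa g}\\&\le M(\tau+w)(\kappa+wg).\end{aligned}$$

This is the test in line 8. □

A single step need not increase $\det S\det Y$, because $\xi$ can be arbitrarily small. However, $\xi/c$ is a ratio that compares the input of a step with its output. The product of these ratios nearly telescopes, and this forces progress on average.

**Theorem 5.1** (Growth). Let $f$ be closed, proper, and convex, and suppose that the minimum in (6a) is always attained. After $N$ iterations, Algorithm 1 has either returned an exact solution or satisfies

$$2M\tau\kappa\ge\exp\Big(\frac N{2000\,r}\Big).\tag{11}$$

*Proof.* The case $N=0$ is immediate. Let $N\ge1$, and number the accepted steps $0,\dots,k-1$. The first step is accepted by Proposition 5.2, so $k\ge1$.

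Let $R_j,S_j,Y_j$ be the values used in accepted step $j$, and put $D_j:=D(R_j)$. Denote the input of that step by $(s_j,y_j)$, its output by $(s'_j,y'_j)$, and its quantities from Proposition 5.1 by $\xi_j,\zeta_j,\mu_j$. The index $k$ refers to the state after iteration $N$. If $n_j$ rejections follow accepted step $j-1$, then

$$(s_j,y_j)=2^{-n_j}(s'_{j-1},y'_{j-1}),\qquad1\le j\le k .$$

Set $J_j:=n_1+\dots+n_j$ and $\Lambda_j:=\mu_0\cdots\mu_{j-1}$, so that $N=k+J_k$.

*Step 1: the number of rejections.* Define

$$\varphi_j:=\max\{1/3,\ \|(s_j,y_j)\|_{R_j}/D_j\}.$$

Lemma 4.1(ii) gives

$$\|(s'_j,y'_j)\|_{R_j}\le(\varphi_j+1)D_j\le4\varphi_jD_j .\tag{12}$$

By Proposition 5.1(iii), it follows that

$$\|(s'_{j-1},y'_{j-1})\|_{R_j}/D_j\le4\mu_{j-1}\varphi_{j-1}.$$

If $n_j\ge1$, then Proposition 5.2 shows that $\|(s_j,y_j)\|_{R_j}>D_j/3$, so the left-hand side equals $2^{n_j}\varphi_j$. If $n_j=0$, then $\varphi_j$ is the larger of the left-hand side and $1/3$. In both cases $2^{n_j}\varphi_j\le4\mu_{j-1}\varphi_{j-1}$. Since $\varphi_0=1/3$, we obtain

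$$2^{J_j}\varphi_j\le4^j\Lambda_j/3,\qquad0\le j\le k .\tag{13}$$

*Step 2: the telescoping product.* Put $l:=k-1$ and

$$a_j:=\langle S_j^{-1},s'_j\rangle+\langle Y_j^{-1},y'_j\rangle,$$

so that the weight of step $j$ is $c/a_j$. Proposition 5.1(i) gives $S_j^{-1}\succeq S_{j-1}^{-1}/\zeta_{j-1}$, and likewise for $Y$. Hence $\xi_j\zeta_{j-1}\ge c\,2^{-n_j}a_{j-1}/a_j$, and

$$\prod_{j=1}^l\xi_j\zeta_{j-1}\ge c^l\,2^{-J_l}\,a_0/a_l .\tag{14}$$

By Lemma 4.1(iii), $a_0=\operatorname{tr}(s'_0+y'_0)\ge D_0/\sqrt2$. Since $S_l,Y_l\succeq\eta^le$, we also have

$$a_l\le\eta^{-l}\sqrt r\,\|(s'_l,y'_l)\|_{R_0}\le4\eta^{-l}\sqrt r\,\varphi_l\Lambda_lD_0 .$$

The last inequality uses (12), together with Proposition 5.1(iii) applied once to the norm and once to $D_l$. Combining these bounds with (13) gives

$$2^{J_l}a_l/a_0\le2\sqrt r\,(4/\eta)^l\Lambda_l^2 .$$

We substitute this in (14) and use $\mu_j=\chi^2\zeta_j/\eta$. Since $\xi_0=0$, we have $\zeta_0\le\zeta_l$, and therefore

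$$\prod_{j=1}^l\xi_j\zeta_j^3\ge\frac1{2\sqrt r}\Big(\frac{c\,\eta^3}{4\chi^4}\Big)^l .\tag{15}$$

*Step 3: the average gain.* Define

$$z_j:=\log\Big(1+\frac{\xi_j}{\chi(1+c)}\Big),\qquad Z:=\sum_{j=0}^{k-1}z_j .$$

The inequality $\exp(z)-1\le z\exp(z)$ and Bernoulli's inequality give

$$\xi_j\le\chi(1+c)z_j\exp(z_j),\qquad\zeta_j\le(1+c)\exp(\chi^2z_j).\tag{16}$$

Our constants satisfy

$$\frac{c\,\eta^3}{4\chi^5(1+c)^4}>\frac1{250},\qquad\log\big(\eta(1+c)\big)>-\frac1{510},\qquad\frac{\chi^2(1+c)}\eta<2^{1/4}.\tag{17}$$

The three left-hand sides are approximately $0.004096$, $-0.001908$, and $1.1605$. As $1+3\chi^2<5$, inequalities (15)–(17) imply

$$\frac1{2\sqrt r}\le\prod_{j=1}^l250z_j\exp(5z_j)\le\exp(255Z-l),$$

where we used $t\le\exp(t-1)$ with $t=250z_j$. Consequently,

$$k\le255Z+1+\log(2\sqrt r)\le255Z+2r .\tag{18}$$

*Step 4: conclusion.* Let $\Phi:=\log(\det S_k\det Y_k)$. By Proposition 5.1(ii), (17), and (18),

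$$\Phi\ge Z-k/510\ge Z/2-r/255 .$$

By (16) and (17), $\log_2\mu_j\le1/4+2z_j$. Thus (13) gives $J_k\le9k/4+2Z$, and

$$N\le13k/4+2Z\le831Z+6.5\,r\le1662\,\Phi+15\,r .$$

It follows that $\Phi/r\ge N/(2000r)-1/100$. Finally, (10) and Lemma A.2 give $M\tau\kappa\ge r\exp(\Phi/r)$, which implies (11). □

### 5.1 Optimality and Infeasibility Certificates

In this subsection and the next, Assumption 3.1 holds. We define

$$(\bar x,\bar s,\bar y):=(X,S,Y)/\tau,\qquad\hat\kappa:=M-X^TPX/\tau-q^TX-\langle b,Y-e\rangle .$$

The next result shows that $1/\tau$ measures the residuals of this average. The scalar $\hat\kappa$ bounds the size of the average from above, and the size of every solution from below.

**Proposition 5.3.** After every iteration:

(i) $A\bar x+\bar s-b=(e-b)/\tau$ and $P\bar x+q+A^T\bar y=(q+A^Te)/\tau$.

(ii) $\hat\kappa\ge\kappa$, $\ \operatorname{gap}(\bar x,\bar y)=(M+\operatorname{tr}b-\hat\kappa)/\tau$, and $\langle\bar s,\bar y\rangle\le M\hat\kappa/\tau$.

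(iii) $\operatorname{size}(\bar x,\bar s,\bar y)\le(M+1)\hat\kappa+r$.

(iv) Every primal-dual solution has $\operatorname{size}(x^\star,s^\star,y^\star)\ge\hat\kappa-M$.

*Proof.* (i): Each step satisfies $A\tilde x+\tilde s=b$ and $P\tilde x+q+A^T\tilde y=0$, and the accepted weights sum to $\tau-1$. Hence

$$S-e=(\tau-1)b-AX,\qquad A^T(Y-e)=-PX-(\tau-1)q .\tag{19}$$

(ii): Each step has $\langle\tilde s,\tilde y\rangle=\operatorname{gap}(\tilde x,\tilde y)$, and convexity gives $\sum w\,\tilde x^TP\tilde x\ge X^TPX/\tau$. Thus $\hat\kappa\ge\kappa$. The other claims follow from the definition of $\hat\kappa$ and (10).

(iii): From (19) we compute

$$\langle S-e,Y-e\rangle=(\tau-1)(M-\hat\kappa)+X^TPX/\tau .$$

Expanding the left-hand side gives

$$\tau\operatorname{size}(\bar x,\bar s,\bar y)=\langle S,Y\rangle+r+(\tau-1)(\hat\kappa-M).$$

The claim now follows from (10) and $0<\kappa\le\hat\kappa$.

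(iv): Since $S,Y\in\mathcal K$ and $\operatorname{gap}(x^\star,y^\star)=0$, equations (2) and (19) give

$$\begin{aligned}-\operatorname{tr}y^\star-\operatorname{tr}s^\star&\le\langle S-e,y^\star\rangle+\langle s^\star,Y-e\rangle\\&=\langle b,Y-e\rangle+q^TX+2X^TPx^\star-(\tau-1)x^{\star T}Px^\star\\&\le M-\hat\kappa+x^{\star T}Px^\star .\end{aligned}$$

In the last line we used $2X^TPx^\star\le X^TPX/\tau+\tau x^{\star T}Px^\star$. □

In the next two theorems the algorithm runs indefinitely, and $C$ denotes positive constants that depend on the data and on $M$, but not on $N$.

**Theorem 5.2** (Solvability). Suppose that Assumption 3.1 holds.

(i) If there is a primal-dual solution of size $\Theta$, then $\hat\kappa\le M+\Theta$ and

$$1/\tau\le2M(M+\Theta)\exp\Big(-\frac N{2000\,r}\Big).$$

Both residuals, the gap, and $\langle\bar s,\bar y\rangle$ converge to zero at this rate. The averages are bounded, and all their limit points are primal-dual solutions.

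(ii) If there is no primal-dual solution, then $1+\hat\kappa\ge C^{-1}\exp(\theta N)$ for some $\theta>0$ that depends on the instance.

*Proof.* Since $P+A^TA$ is positive definite, Proposition 5.3(i) and (iii) imply

$$\|(\bar x,\bar s,\bar y)\|\le C(1+\hat\kappa).\tag{20}$$

(i): Combine (11) and (20) with Proposition 5.3.

(ii): Let $\psi(t)$ be the minimum of

$$\|Ax+s-b\|+\|Px+q+A^Ty\|+\langle s,y\rangle$$

over $s,y\in\mathcal K$ and $\|(x,s,y)\|\le t$. This function is semialgebraic, and it is positive by compactness. A semialgebraic function of one variable grows at most polynomially [BCR98, §2.6]. Applying this to $1/\psi$ gives $\psi(t)\ge t^{-p}$ for some $p>0$ and all large $t$.

At the average, the displayed expression is at most $C(1+\hat\kappa)/\tau$. Together with (20), this gives $\tau\le C(1+\hat\kappa)^{p+1}$. The claim follows from (11). □

Case (ii) includes infeasibility, a positive duality gap, and an unattained optimum. To isolate primal infeasibility, we set the objective to zero, as in [LRY19]. We will use the following error bound, proved in [Stu00] for the semidefinite cone and in [Lou21] for symmetric cones.

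**Fact 5.1.** Let $\mathcal L\subseteq\mathbf E$ be a subspace. Let $d\le r$ be the *singularity degree* of $\mathcal L\cap\mathcal K$, which is the least number of facial reduction steps needed to reach the smallest face of $\mathcal K$ containing this intersection. Then there is a constant $C$ such that

$$\operatorname{dist}(z,\mathcal L\cap\mathcal K)\le C\operatorname{dist}(z,\mathcal L)^{2^{-d}}\qquad\text{for all }z\in\mathcal K\text{ with }\|z\|\le1 .$$

**Theorem 5.3** (Infeasibility). Suppose that Assumption 3.1 holds with $P=0$ and $q=0$. Let $d$ be the singularity degree for $\mathcal L:=\operatorname{span}\{b\}+\operatorname{ran}A$.

(i) Problem (1) is feasible if and only if $\hat\kappa$ is bounded.

(ii) If (1) is infeasible, then for all large $N$ the sum $Y$ is an $\varepsilon_N$-certificate of primal infeasibility, where

$$\varepsilon_N\le C\exp\Big(-\frac{2^{-d}N}{2000\,r}\Big).$$

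(iii) Problem (1) is strongly infeasible if and only if $\tau$ is bounded. In that case the factor $2^{-d}$ can be omitted, the points $Y/|\langle b,Y\rangle|$ are eventually bounded, and their limit points are exact certificates.

In particular, (1) is weakly infeasible if and only if both $\tau$ and $\hat\kappa$ tend to infinity.

*Proof.* (i): A feasible point together with $y=0$ is a primal-dual solution, so the claim follows from Theorem 5.2.

(ii): In the present case,

$$A^TY=A^Te,\qquad\langle b,Y\rangle=M+\operatorname{tr}b-\hat\kappa .\tag{21}$$

It therefore suffices to bound $t:=(M+1)\hat\kappa+r$ from below.

Infeasibility implies $b\notin\operatorname{ran}A$, so there is an $\ell$ with $A^T\ell=0$ and $\langle\ell,b\rangle=1$. It also implies that $\beta\le0$ whenever $\beta b-Ax\in\mathcal K$. Hence $\langle\ell,\cdot\rangle\le0$ on $\mathcal L\cap\mathcal K$.

By Proposition 5.3, the point $z:=\bar s/t$ lies in $\mathcal K$ and has $\|z\|\le1$. Its distance from $(b-A\bar x)/t\in\mathcal L$ is $\omega:=\|e-b\|/(\tau t)$. Fact 5.1 gives

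$$1/t-\|\ell\|\,\omega\le\langle\ell,z\rangle\le C\omega^{2^{-d}} .$$

Since $\tau t\ge M\tau\kappa$, Theorem 5.1 shows that $\omega\le C\exp(-N/(2000r))$. This gives the required bound on $1/t$.

(iii): If $\delta_{\rm p}>0$, then $\tau\le\|e-b\|/\delta_{\rm p}$ by Proposition 5.3(i). Conversely, suppose that $\tau$ is bounded. Then (11) gives $\hat\kappa\ge C^{-1}\exp(N/(2000r))$, and Proposition 5.3(iii) gives $\|Y\|\le C(1+\hat\kappa)$. By (21), the points $Y/|\langle b,Y\rangle|$ are eventually bounded. Each limit point $y\in\mathcal K$ has $A^Ty=0$ and $\langle b,y\rangle=-1$, which implies $\delta_{\rm p}\ge1/\|y\|$.

The last statement follows because $\tau$ is nondecreasing. □

### 5.2 Termination Criteria

We stop the algorithm when $(\bar x,\bar s,\bar y)$ satisfies (3), when $Y$ satisfies (4), or when $(X,S)$ satisfies (5). The conic constraints in these criteria always hold exactly. Define

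$$\Delta:=\max\{M,\|P\|,\|A\|,\|q\|,\|b\|\}.$$

**Theorem 5.4** (Complexity). Suppose that Assumption 3.1 holds, and let $\varepsilon\in\,]0,1]$. For every

$$N\ge18000\,r\log(3\Delta/\varepsilon),$$

Algorithm 1 has either returned an exact solution by iteration $N$, or satisfies one of the three criteria at that iteration. If $\varepsilon<\max\{\delta_{\rm p},\delta_{\rm d}\}$, then it terminates with an $\varepsilon$-certificate of infeasibility.

*Proof.* The numbers $\|e-b\|$, $\|q+A^Te\|$, and $M+\operatorname{tr}b$ are all at most $2\Delta^2$. By Proposition 5.3, criterion (3) holds whenever $\tau\ge2\Delta^2/\varepsilon$.

Suppose next that $\hat\kappa\ge(12\tau\Delta/\varepsilon)^2$. Then

$$\langle b,Y\rangle+q^TX\le2\Delta^2-\hat\kappa\le-\hat\kappa/2,$$

so one of the two terms on the left is at most $-\hat\kappa/4$. Proposition 5.3(iii) gives

$$\|PX\|^2\le\Delta\tau^2\,\bar x^TP\bar x\le2\Delta^2\tau^2\hat\kappa .$$

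Together with (19), this implies

$$\max\{\|PX\|,\|A^TY\|,\|AX+S\|\}\le3\tau\Delta\sqrt{\hat\kappa}\le\varepsilon\hat\kappa/4 .$$

Thus (4) or (5) holds.

If no criterion holds, we therefore have $\tau<2\Delta^2/\varepsilon$ and $\kappa<(12\tau\Delta/\varepsilon)^2$. Hence

$$2M\tau\kappa<2304\,\Delta^9/\varepsilon^5<(3\Delta/\varepsilon)^9,\tag{22}$$

and (11) gives $N<18000\,r\log(3\Delta/\varepsilon)$. Finally, (3) cannot hold when $\varepsilon<\max\{\delta_{\rm p},\delta_{\rm d}\}$. □

A change of penalty alters the linear system in (6a). The band (7) limits the number of such changes.

**Corollary 5.1.** Under Assumption 3.1 with $\mathcal K=\mathbf R^m_+$ and $\varepsilon\in\,]0,1]$, Algorithm 1 can be implemented to terminate after

$$O\big(n^3+mn(m+n)\log(\Delta/\varepsilon)\big)$$

exact arithmetic operations.

*Proof.* We store the inverse of $P+A^TRA$, at an initial cost of $O(n^3+mn^2)$. An iteration, including the termination tests, then costs $O(n^2+mn)$. Resetting one penalty is a rank-one update and costs $O(n^2)$. By Theorem 5.4, Lemma A.4, and (22), there are $O(m\log(\Delta/\varepsilon))$ iterations and resets before the final iteration. The resets in the final iteration need not be performed. □

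### 5.3 General Convex Objectives

Theorem 5.1 uses only the monotonicity of $\partial f$. It therefore also applies to objectives and sets for which no barrier is available. For $N\ge1$, define $\hat x:=X/(\tau-1)$.

**Theorem 5.5.** Let $f$ be as in Theorem 5.1, and suppose that no exact solution has been returned in $N\ge1$ iterations.

(i) If (2) has a solution $(x^\star,s^\star,y^\star)$, then

$$b-A\hat x\succeq-\frac e{\tau-1},\qquad f(\hat x)\le f(x^\star)+\frac{M+\operatorname{tr}s^\star}{\tau-1},\qquad\tau\ge\frac{\exp(N/(2000r))}{2M(M+\operatorname{tr}s^\star+\operatorname{tr}y^\star)} .$$

(ii) Let $f$ be the indicator function of a nonempty closed convex set $\mathcal X$, let $\varepsilon>0$, and let $N\ge8000\,r\log(M+1/\varepsilon)$. Then either $\hat x\in\mathcal X$ satisfies $b-A\hat x\succeq-\varepsilon e$, or the point $y:=(Y-e)/(\kappa-M)$ satisfies

$$y\succeq-\varepsilon e,\qquad\langle y,b-Ax\rangle\le-1\quad\text{for all }x\in\mathcal X .$$

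In the second case, every feasible $x$ has $\operatorname{tr}(b-Ax)\ge1/\varepsilon$.

*Proof.* We have $b-A\hat x=(S-e)/(\tau-1)\succeq-e/(\tau-1)$. For $x\in\operatorname{dom}f$, the subgradient inequality at $\tilde x$ reads

$$f(\tilde x)-f(x)\le\langle\tilde s,\tilde y\rangle-\langle\tilde y,b-Ax\rangle .$$

Summing with the accepted weights and using convexity gives

$$(\tau-1)\big(f(\hat x)-f(x)\big)\le M-\kappa-\langle Y-e,b-Ax\rangle .\tag{23}$$

(i): Taking $x=x^\star$ gives the bound on $f(\hat x)$. Monotonicity of $\mathcal M$ gives $\langle\tilde s,\tilde y\rangle\ge\langle\tilde s,y^\star\rangle+\langle s^\star,\tilde y\rangle$. After summation we obtain $\kappa\le M+\operatorname{tr}s^\star+\operatorname{tr}y^\star$, and the bound on $\tau$ follows from (11).

(ii): By (11),

$$2M\tau\kappa\ge(M+1/\varepsilon)^4\ge2M(1+1/\varepsilon)(M+1/\varepsilon).$$

Hence $\tau-1\ge1/\varepsilon$ or $\kappa-M\ge1/\varepsilon$. The first inequality gives the claim about $\hat x$. The second gives the claim about $y$, since the left-hand side of (23) vanishes on $\mathcal X$. For a feasible $x$ we then have $-\varepsilon\operatorname{tr}(b-Ax)\le\langle y,b-Ax\rangle\le-1$. □

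The count in part (ii) is independent of $\mathcal X$, $A$, and $b$. For the semidefinite cone, $r$ is of the order of the square root of the dimension of $\mathbf E$.

## 6 Examples

### 6.1 An Infeasible SDP with no Exact Certificate

Consider the constraint

$$\begin{bmatrix}x_1&1&0\\1&x_2&0\\0&0&-x_1\end{bmatrix}\succeq0$$

from [Ram97], with a zero objective. It is shown in [BGSB19, §6.3] that, with a fixed penalty, both the successive differences and the residuals of ADMM converge to zero. In the limit, the problem thus passes the optimality test and produces no certificate.

Here $r=3$, and $\mathcal L$ consists of the displayed matrices with the entry $1$ replaced by a free parameter. The matrix $\operatorname{diag}(1,0,1)$ is orthogonal to $\mathcal L$. It exposes the ray generated by $\operatorname{diag}(0,1,0)$, which equals $\mathcal L\cap\mathcal K$. Hence $d=1$.

By Theorem 5.3 and Proposition 3.1, for large $N$ the matrix $Y$ proves that no feasible point has norm below $C^{-1}\exp(N/12000)$. Both $\tau$ and $\hat\kappa$ diverge, which identifies the infeasibility as weak.

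### 6.2 Sensitivity of Weak Infeasibility

For an integer $p\ge2$, consider the constraints

$$\begin{bmatrix}x_0&1\\1&x_1\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1&x_j\\x_j&x_{j+1}\end{bmatrix}\succeq0\quad(1\le j<p),\qquad x_p\le\beta .$$

The rank of the cone is $2p+1$. For $\beta=0$ the system is infeasible, so Theorem 5.3 provides an $\varepsilon$-certificate for every $\varepsilon>0$.

Now let $\varepsilon\le1/4$ and $\beta=(2\varepsilon)^{2^{p-1}}$. The point with $x_0=1/(2\varepsilon)$ and $x_j=(2\varepsilon)^{2^{j-1}}$ for $j\ge1$ is feasible and has norm less than $1/\varepsilon$. By Proposition 3.1, no $\varepsilon$-certificate exists.

The existence of such a certificate can therefore depend on exponentially many digits of the data. This is not a lower bound on the number of iterations, but it suggests why an exponential factor appears in Theorem 5.3(ii). The bound in Theorem 5.4 has no such factor because it also allows an $\varepsilon$-solution as an answer.

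## 7 Conclusions

We have shown that ADMM, with a penalty determined by its own running sums and a scalar safeguard, produces an approximate solution or an approximate infeasibility certificate for any convex quadratic program over a symmetric cone in $O(r\log(\Delta/\varepsilon))$ iterations. With a zero objective, the same algorithm certifies weak infeasibility at a linear rate.

The results assume exact arithmetic and give no bound on bit complexity. We have not optimized the constants or tested the method numerically, and resetting a large semidefinite block may require a new factorization. We do not know whether the safeguard can be removed, or whether $r$ can be replaced by $\sqrt r$ for this algorithm.

## Appendix A Supporting Results

**Lemma A.1.** Let $u\succ0$ and $h,h'\in\mathcal K$. Put $\alpha:=\langle u^{-1},h\rangle$ and $\alpha':=\langle u^{-1},h'\rangle$, and suppose that $\alpha'<1$. Then

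$$(1-\alpha')u\preceq u+h-h'\preceq(1+\alpha)u,\qquad\det(u+h-h')\ge(1-\alpha')(1+\alpha)\det u .$$

*Proof.* The eigenvalues $\lambda_i$ of $Q_{u^{-1/2}}h'$ are nonnegative and sum to $\alpha'$. Hence $h'\preceq\alpha'u$. In the same way $h\preceq\alpha u$, which proves the first claim.

The point $v:=u-h'\succ0$ satisfies

$$\det v=\det u\prod_i(1-\lambda_i)\ge(1-\alpha')\det u .$$

Using the eigenvalues of $Q_{v^{-1/2}}h$, we similarly obtain $\det(v+h)\ge(1+\langle v^{-1},h\rangle)\det v$. Finally, $v\preceq u$ implies $\langle v^{-1},h\rangle\ge\alpha$. □

**Lemma A.2.** If $u,v\succ0$, then $\det u\det v\le(\langle u,v\rangle/r)^r$.

*Proof.* The point $Q_{u^{1/2}}v\succ0$ has determinant $\det u\det v$ and trace $\langle u,v\rangle$. Apply the arithmetic-geometric mean inequality to its eigenvalues. □

**Lemma A.3.** Let $R$ and $R'$ be scalings. If $R'u\preceq\mu Ru$ for some $u\succ0$, then $\langle z,R'z\rangle\le\mu\langle z,Rz\rangle$ for all $z$.

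*Proof.* The map $L:=\mu^{-1}R^{-1}R'$ preserves $\mathcal K$ and satisfies $Lu\preceq u$. It therefore maps the set $\{z\colon-u\preceq z\preceq u\}$ into itself. This set is a bounded neighborhood of the origin, so the spectral radius of $L$ is at most one. The claim follows because $L$ is similar to the self-adjoint map $\mu^{-1}R^{-1/2}R'R^{-1/2}$. □

**Lemma A.4.** The number of block resets in the first $N$ iterations is at most $23\,r\log(2M\tau\kappa)+2N$.

*Proof.* In an accepted step, let $c^{(i)}$ and $\xi^{(i)}$ be the contributions of block $i$ to $c$ and $\xi$. Let $\phi^{(i)}$ be its contribution to the change in $\log(\det S\det Y)$. The proof of Proposition 5.1(i)–(ii) applies to each block separately. It shows that the smallest $t$ for which $t^{-1}Y\preceq RS\preceq tY$ holds in block $i$ grows, before any reset, by a factor of at most

$$\nu^{(i)}:=\frac{1+c^{(i)}+\chi\xi^{(i)}}{1-\chi c^{(i)}}\ge1 .$$

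It also shows that

$$\phi^{(i)}\ge\log(1-\chi c^{(i)})+\log(1+c^{(i)}+\xi^{(i)}/\chi).$$

By Bernoulli's inequality and $\prod_i(1-\chi c^{(i)})\ge\eta$, we obtain

$$\sum_i\log\nu^{(i)}\le\chi^2\sum_i\phi^{(i)}+(1+\chi^2)\log(1/\eta).$$

A block has $t=1$ initially and after each reset, and it is reset only when $t>\chi$. Summing over the accepted steps, the number of resets is therefore at most

$$\frac{\chi^2\log(\det S\det Y)+(1+\chi^2)N\log(1/\eta)}{\log\chi}.$$

Lemma A.2 and (10) give $\log(\det S\det Y)\le r\log(2M\tau\kappa)$, and the right-hand side is nonnegative by (11). Substituting the values of $\chi$ and $\eta$ completes the proof. □
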